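# Under range invariance, inexact Newton iterations solved to the noise level regularize wherever Newton's method converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Newton iteration REGINN is studied with tolerances that drive every linearized equation down to the noise level $\delta$. The forward operator acts between Hilbert spaces and is assumed to be range invariant: it is an injective linear operator applied to a submersion with locally Lipschitz derivative. The algorithm does not use these factors. We prove that it is a regularization method from every initial guess from which the unregularized Newton method converges for exact data. No cone condition, source condition or further closeness assumption is needed, and for small $\delta$ there are at most $\log_2\log(1/\delta)+\mathcal O(1)$ outer steps. The error is bounded by a weighted sum of the errors of linear problems. This gives rates beyond $\sqrt\delta$ if the exact Newton steps are smooth and the inner scheme has sufficient order. The inner scheme may be one of the standard filters or the conjugate gradient method. Convergence from distant initial guesses follows for an elliptic problem with positive state and for a one-dimensional waveform inversion, in general with a small bound on the step length.

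## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, let $D\subset X$ be open, and let $F:D\to Y$ be Fréchet differentiable. A solution of the ill-posed equation

$$F(x)=y,\qquad y=F(x^\dagger), \tag{1.1}$$

is to be approximated from data $y^\delta$ with

$$\|y-y^\delta\|\le\delta . \tag{1.2}$$

Rieder's algorithm REGINN [20] linearizes (1.1) at the current iterate. It then runs a linear regularization scheme until the relative linear residual falls below a tolerance. The analysis in [20] assumes

$$F'(v)=Q(v,w)F'(w),\qquad \|I-Q(v,w)\|\le C\|v-w\| \tag{1.3}$$

on a small ball about $x^\dagger$. This implies the tangential cone condition

$$\|F(v)-F(w)-F'(w)(v-w)\|\le\omega\|F(v)-F(w)\|,\qquad \omega<1. \tag{1.4}$$

The linearization error is counted as noise, so the tolerances have to exceed $\omega$. The results in [7–10, 14, 21, 22] are likewise local and rest on conditions of this type. The practical advice in [20, section 6] points elsewhere: begin with a small tolerance, increase it later, and use a safeguard that prevents solving far beyond the noise level.

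We take this advice to its limit and use the safeguard as the tolerance in every step. Our hypothesis is *range invariance*, the counterpart of (1.3) with $Q$ on the right of $F'(w)$. Under this hypothesis, and for small $\delta$, we prove the following.

- REGINN regularizes (1.1) from every initial guess from which Newton's method converges for exact data, and it has the same limit (theorem 5.1). A converse holds as well (theorem 5.3).
- It stops after at most $\log_2\log(1/\delta)+\mathcal O(1)$ outer steps (theorem 4.3).
- If the exact Newton steps satisfy Hölder source conditions with geometrically decaying source elements, then the error and the total number of inner steps have the same order as for one linear problem. The exponent is limited only by the inner scheme (corollary 5.2).

All five inner schemes listed in [20, example 2.1] are covered.

Section 2 formulates the hypothesis and the algorithm. Sections 3 and 4 treat the inner and the outer iteration, and section 5 contains the main theorem. In section 6 we give a condition for convergence from arbitrary initial guesses. Section 7 applies the results to two coefficient problems. Earlier work and the limitations of the results are discussed in the last section.

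## 2. The algorithm and its exact counterpart

Throughout we assume that

$$F(x)=y_\circ+K\Phi(x),\qquad x\in D. \tag{2.1}$$

Here $y_\circ\in Y$, $Z$ is a Hilbert space, and $K\in\mathcal L(Z,Y)$ is injective. The map $\Phi:D\to Z$ has a locally Lipschitz derivative, and $\Phi'(x)$ is onto for every $x\in D$. The pseudo-inverse

$$P(x):=\Phi'(x)^*\big(\Phi'(x)\Phi'(x)^*\big)^{-1}$$

is then locally Lipschitz, and

$$F'(v)=F'(w)Q(v,w),\qquad Q(v,w)=I+P(w)\big(\Phi'(v)-\Phi'(w)\big). \tag{2.2}$$

For instance, (2.1) holds whenever $F$ is a smooth local diffeomorphism into a Hilbert space $Z$ of more regular data. Then $K$ is the embedding of $Z$ into $Y$.

Hypothesis (2.1) does not imply (1.4). Let $\dim X=\infty$, let $K$ be compact, and put $\Phi(x)=x+\|x\|^2e$ for $\|x\|<1/2$, where $\|e\|=1$. Take $w=0$ and a weakly null sequence of points $v$ of fixed norm. The quotient of the two norms in (1.4) tends to $1$, so (1.4) fails on every ball about $0$.

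Fix a *step bound* $h\in\,]0,\infty]$ and let $\Pi_hs:=\min\{1,h/\|s\|\}\,s$. This map is nonexpansive. The choice $h=\infty$ means full steps, as in [20]. The *exact Newton iteration* is

$$\bar x_0=x_0,\qquad \bar x_{k+1}=\bar x_k+\Pi_h\bar s_k,\qquad \bar s_k:=\bar A_k^\dagger\big(y-F(\bar x_k)\big)=P(\bar x_k)\big(z^\dagger-\Phi(\bar x_k)\big), \tag{2.3}$$

where $\bar A_k:=F'(\bar x_k)$ and $z^\dagger:=\Phi(x^\dagger)$. It needs exact data and serves only for comparison.

The *basin* $\mathcal B_h$ is the set of all $x_0$ for which the $\bar x_k$ stay in $D$ and converge to some $x^*\in D$. In that case $\bar s_k\to0$, and hence $F(x^*)=y$.

The computed iteration is as follows. Put $A_k:=F'(x_k)$, $b_k:=y^\delta-F(x_k)$ and $d_k:=\|b_k\|$. An inner scheme applied to $A_ks=b_k$ produces $s_{k,1},s_{k,2},\dots$. Let $i_k$ be the first index with

$$\|A_ks_{k,i_k}-b_k\|<\mu_kd_k,\qquad\text{and set}\qquad s_k:=s_{k,i_k},\quad x_{k+1}:=x_k+\Pi_hs_k. \tag{2.4}$$

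The outer iteration ends at the first index $N=N(\delta)$ with $d_N\le R\delta$. We fix arbitrary numbers $1<\tau<R$ and choose the tolerances

$$\mu_k:=\frac{\tau_k\,\delta}{d_k},\qquad \tau_k:=\tau-\frac{\tau-1}{k+2}. \tag{2.5}$$

Thus $1=\tau_{-1}<\tau_0<\tau_1<\dots<\tau$, and $0<\mu_k<1$ for $k<N$. From now on, REGINN means (2.4) with (2.5).

As in [20], we use the scaling

$$\|F'(x)\|\le1,\qquad x\in D. \tag{2.6}$$

It will be needed only near the closure of the exact Newton orbit, where $F'$ is bounded. Multiplying $F$ and the data by a constant does not change that orbit. In sections 6 and 7 such a scaling near the orbit is understood. For conjugate gradients the scaling has no effect at all.

We also need a measure for the error of a linear problem. Fix an *order* $\beta>0$. For $A\in\mathcal L(X,Y)$ let $|A|=(A^*A)^{1/2}$, and let $E_\sigma$ be the spectral projector of $|A|$ for $[0,\sigma]$. With $\varphi_\sigma(t):=\min\{1,(\sigma/t)^\beta\}$ and $\varphi_\sigma(0):=1$, define

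$$T(A,v,\sigma):=\|\varphi_\sigma(|A|)v\|,\qquad \Psi(A,v,\delta):=\inf_{\sigma>0}\big\{T(A,v,\sigma)+\delta/\sigma\big\}.$$

This is the usual balance between approximation error and propagated noise. The spectral theorem gives the following properties.

- **(P1)** $\Psi(A,v,\delta)\le\|v\|$, and $\Psi$ is $1$-Lipschitz in $v$.
- **(P2)** $\Psi$ is nondecreasing in $\delta$, and $\Psi(A,v,t\delta)\le t\,\Psi(A,v,\delta)$ for $t\ge1$.
- **(P3)** If $v\perp\mathsf N(A)$, then $\Psi(A,v,\delta)\to0$ as $\delta\to0$.
- **(P4)** If $v=(A^*A)^\kappa w$ with $0<2\kappa\le\beta$, then $\Psi(A,v,\delta)\le2\|w\|^{1/(2\kappa+1)}\delta^{2\kappa/(2\kappa+1)}$.
- **(P5)** If $\|Av\|\le\delta$, then $\|v\|\le\Psi(A,v,\delta)$.

For (P5), note that $\|v\|\le\|E_\sigma v\|+\|Av\|/\sigma$ and $\|E_\sigma v\|\le T(A,v,\sigma)$.

## 3. Termination and accuracy of the inner loop

In this section the inner scheme is applied to a fixed equation $As=b$. Its iterates are $s^{(j)}=g_j(A^*A)A^*b$, and we put $p_j(\lambda):=1-\lambda g_j(\lambda)$ and $p_0:=1$.

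A linear scheme is called *admissible of order* $\beta$ if there are $c>0$ and $\alpha\in\,]0,2]$ such that

$$|g_j(\lambda)|\le c\,j^\alpha,\qquad |p_j(\lambda)|\le1,\qquad (j^\alpha\lambda)^{(1+\beta)/2}|p_j(\lambda)|\le c \tag{3.1}$$

for $j\ge1$ and $\lambda\in[0,1]$. The conjugate gradient method for the normal equation, started at zero, is also called admissible, for every $\beta$ and with $\alpha=2$.

**Example 3.1.** For $\beta=1$, (3.1) is assumption (4.7) of [20].

1. Tikhonov–Phillips regularization is admissible with $\alpha=1$ and $\beta\le1$.
2. The truncated singular value decomposition and the Landweber iteration are admissible with $\alpha=1$ and any $\beta$.
3. The $\nu$-methods are admissible with $\alpha=2$ and $\beta\le2\nu-1$, see [6].

In the next three statements we assume

$$\|A\|\le1,\qquad \|Av-b\|\le(1-\gamma)\varepsilon,\qquad \|b\|\ge\varepsilon>0,\qquad 0<\gamma<1, \tag{3.2}$$

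and write $\Psi:=\Psi(A,v,\varepsilon)$. The constants $C$ depend only on $\beta$, on $c$ and on the scheme. The arguments are those of the linear theory [6, 16], but we need the dependence on the gap $\gamma$.

**Lemma 3.2.** *Let $t>0$, and let $\psi:[0,1]\to[-1,1]$ be a Borel function with $(t\lambda)^{(1+\beta)/2}|\psi(\lambda)|\le c$. If $\|\psi(AA^*)b\|\ge(1-\gamma/2)\varepsilon$, then $\varepsilon\sqrt t\le C\gamma^{-1}\Psi$.*

**Proof.** Let $\sigma>0$. If $\sigma\sqrt t\le1$, then $\varepsilon\sqrt t\le\varepsilon/\sigma$. Otherwise we have, for $0\le\xi\le1$,

$$\xi|\psi(\xi^2)|\le Ct^{-1/2}\min\{1,(\xi\sqrt t)^{-\beta}\}\le Ct^{-1/2}\varphi_\sigma(\xi).$$

With (3.2) this gives $\gamma\varepsilon/2\le\|\psi(AA^*)Av\|\le Ct^{-1/2}T(A,v,\sigma)$. In both cases $\varepsilon\sqrt t\le C\gamma^{-1}(T(A,v,\sigma)+\varepsilon/\sigma)$. Now take the infimum over $\sigma$. □

**Lemma 3.3.** *Let $s=g(A^*A)A^*b$ satisfy $\|As-b\|\le\varepsilon$, and put $p(\lambda)=1-\lambda g(\lambda)$. If $|p(\lambda)|\le1$ and $|g(\lambda)|\le ct$ for $0\le\lambda\le\min\{1,1/t\}$, then $\|s-v\|\le C(\Psi+\varepsilon\sqrt t)$.*

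**Proof.** Let $\sigma>0$ and $\sigma':=\min\{\sigma,t^{-1/2}\}$. From $s-v=-p(A^*A)v+g(A^*A)A^*(b-Av)$ we get

$$\|E_{\sigma'}(s-v)\|\le T(A,v,\sigma)+c\,\varepsilon\sqrt t.$$

Since $\|A(s-v)\|\le2\varepsilon$, we also have $\|(I-E_{\sigma'})(s-v)\|\le2\varepsilon/\sigma+2\varepsilon\sqrt t$. Add the two bounds and take the infimum over $\sigma$. □

**Proposition 3.4.** *For an admissible scheme there is a first index $i\ge1$ with $\|As^{(i)}-b\|<\varepsilon$, and*

$$\|s^{(i)}-v\|+\varepsilon\,i^{\alpha/2}\le C\gamma^{-2}\,\Psi(A,v,\varepsilon). \tag{3.3}$$

**Proof.** Write $r_j:=b-As^{(j)}=p_j(AA^*)b$.

*Linear schemes.* If $\|r_j\|\ge\varepsilon$, lemma 3.2 applies with $\psi=p_j$ and $t=\max\{j,1\}^\alpha$. Hence such indices $j$ are bounded, and $i$ exists. The choice $j=i-1$ gives $\varepsilon i^{\alpha/2}\le C\gamma^{-1}\Psi$. Lemma 3.3 with $t=i^\alpha$ completes the proof of (3.3).

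*Conjugate gradients.* The polynomial $p_j$ minimizes $\|q(AA^*)b\|$ among all polynomials $q$ of degree at most $j$ with $q(0)=1$. Equivalently,

$$\langle r_j,q(AA^*)b\rangle=\|r_j\|^2\qquad\text{for all such }q. \tag{3.4}$$

Comparison with a $\nu$-method, $2\nu=1+\beta$, shows that $i$ exists and that $\varepsilon i\le C\gamma^{-1}\Psi$.

For $j<i$ we have $A^*r_j\ne0$, because $\|r_j\|>\|Av-b\|$. Therefore $p_j$ has exactly $j$ simple positive zeros for $j\le i$, and the zeros of consecutive polynomials interlace [6, chapter 7]. Let $t_j:=|p_j'(0)|$, which is the sum of the reciprocal zeros. On $[0,1/t_i]$ we have $0\le p_i\le1$ and $0\le g_i\le t_i$. By lemma 3.3 it remains to prove

$$\varepsilon\sqrt{t_i}\le C\gamma^{-2}\Psi. \tag{3.5}$$

Let $i\ge2$, and let $\lambda_1$ be the smallest zero of $p_{i-1}$. Put $\psi(\lambda):=p_{i-1}(\lambda)(1-\lambda/\lambda_1)^{-1/2}$ on $[0,\lambda_1[$, and $\psi:=0$ elsewhere. Nemirovskii's inequality states that $\|r_{i-1}\|\le\|\psi(AA^*)b\|$, see [6, chapter 7]. The product form of $p_{i-1}$ gives $\psi(\lambda)^2\le\exp(-t_{i-1}\lambda)$. So lemma 3.2 yields

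$$\varepsilon\sqrt{t_{i-1}}\le C\gamma^{-1}\Psi. \tag{3.6}$$

For $i=1$ this is trivial, since $t_0=0$.

Now write $p_{i-1}(\lambda)-p_i(\lambda)=\vartheta\lambda q(\lambda)$, where $\vartheta:=t_i-t_{i-1}>0$, $q(0)=1$ and $\deg q=i-1$. By interlacing, $q$ changes sign between each zero of $p_{i-1}$ and the next larger zero of $p_i$. Hence all zeros of $q$ exceed $\lambda_1$, and $0\le q(\lambda)\le1$ whenever $0\le t_{i-1}\lambda\le1$. (For $i=1$ we have $q\equiv1$.) By (3.4),

$$\vartheta\,\|A^*q(AA^*)b\|^2=\langle r_{i-1}-r_i,q(AA^*)b\rangle\le\|r_{i-1}\|^2.$$

Put $t_*:=\gamma^2\vartheta/4$. If $t_*\le t_{i-1}$, then (3.5) follows from (3.6). Otherwise let $\chi$ be the indicator function of $[0,1/t_*]$. Then

$$\|r_{i-1}\|\le\|q(AA^*)b\|\le\|\chi(AA^*)b\|+\sqrt{t_*}\,\|A^*q(AA^*)b\|\le\|\chi(AA^*)b\|+\tfrac\gamma2\|r_{i-1}\|.$$

Thus lemma 3.2 applies to $\chi$ and gives $\varepsilon\sqrt{t_*}\le C\gamma^{-1}\Psi$. Together with (3.6) this proves (3.5). □

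The inner loop works with $A_k$, whereas the exact step belongs to $\bar A_k$. The next lemma connects the two for every order $\beta$. Its first half is an argument from relative perturbation theory, cf [15].

**Lemma 3.5.** *If $A=\bar AQ$ with $\|I-Q\|\le\eta$, then $\Psi(A,v,\delta)\le2\Psi(\bar A,v,\delta)+2\eta\|v\|$ for all $v\in X$ and $\delta>0$.*

**Proof.** Let $\bar E_\sigma$ denote the projectors of $|\bar A|$. Put $E:=E_\sigma$, $E':=I-\bar E_{2\sigma}$ and $\xi:=\|E'E\|$. We claim that $\xi\le2\eta$.

This is clear if $\eta\ge1/2$. Otherwise $S:=(Q^*)^{-1}$ exists and $\|I-S\|\le2\eta$. From $\bar A^*\bar AQ=SA^*A$ we obtain

$$\bar A^*\bar A\,(E'QE)=(E'SE)\,A^*AE.$$

Hence $4\sigma^2\|E'QE\|\le\sigma^2\|E'SE\|$. It follows that $4(\xi-\eta)\le\xi+2\eta$, which is the claim.

Consequently, $\|E_\sigma v\|\le\|\bar E_{2\sigma}v\|+2\eta\|v\|$ for all $\sigma>0$. Moreover,

$$T(A,v,\sigma)^2=\int_1^\infty\|E_{\sigma t}v\|^2\,2\beta t^{-2\beta-1}\,\mathrm dt$$

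is an average with respect to a probability measure. Minkowski's inequality gives $T(A,v,\sigma)\le T(\bar A,v,2\sigma)+2\eta\|v\|$, and the assertion follows. □

## 4. Termination of the outer iteration

From now on the inner scheme is admissible of order $\beta$. Constants may depend on $F$, $y$, $x_0$ and the parameters of the algorithm, but not on $k$, $\delta$ or $y^\delta$. We abbreviate

$$\Psi_k:=\Psi(\bar A_k,\bar s_k,\delta),\qquad \eta_k:=\|x_k-\bar x_k\|.$$

Since $\bar s_k\perp\mathsf N(\bar A_k)$, property (P3) shows that each $\Psi_k$ tends to zero with $\delta$.

For a compact set $\Gamma\subset D$ there are $\rho>0$ and $M\ge1$ such that, for every $\bar x\in\Gamma$,

$$B_\rho(\bar x)\subset D,\qquad \Phi'\text{ and }P\text{ are bounded by }M\text{ and }M\text{-Lipschitz on }B_\rho(\bar x). \tag{4.1}$$

Here $B_\rho$ denotes an open ball.

It is convenient to continue REGINN after termination by $s_k:=0$, $i_k:=0$ and $x_{k+1}:=x_k$ for $k\ge N$. Define

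$$z_{-1}:=z^\dagger,\qquad z_k:=\Phi(x_k)+\Phi'(x_k)s_k,\qquad v_k:=P(x_k)\big(z_{k-1}-\Phi(x_k)\big).$$

Thus $v_k$ is the exact Newton step towards the value that the previous linear model predicted. By (2.1),

$$b_0-A_0v_0=y^\delta-y,\qquad b_k-A_kv_k=b_{k-1}-A_{k-1}s_{k-1}\quad(k\ge1), \tag{4.2}$$

and

$$z_k-z_{k-1}=\Phi'(x_k)(s_k-v_k). \tag{4.3}$$

Identity (4.2) is the key to the analysis. What one inner loop leaves unresolved is noise of level $\tau_{k-1}\delta$ for the next loop, which stops at the slightly higher level $\tau_k\delta$. We can therefore compare $s_k$ with $v_k$, which is quadratically small after a full step. A comparison with the step towards $z^\dagger$ would cost a factor in every outer step.

**Lemma 4.1.** *Suppose that $x_0,\dots,x_k$ are defined, that $\bar x_k\in\Gamma$, and that $\eta_k<\rho$. Then $s_k$ is defined. With constants $C_1,C_2\ge1$ we have*

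$$\|s_k\|\le2C_1(k+1)^4\|v_k\| \tag{4.4}$$

*and*

$$\|s_k-\bar s_k\|+\|s_k-v_k\|+\delta\,i_k^{\alpha/2}\le C_2(k+1)^4\big(\Psi_k+\|v_k-\bar s_k\|+\eta_k\|\bar s_k\|\big). \tag{4.5}$$

**Proof.** We first show that

$$\|s_k-v_k\|+\delta\,i_k^{\alpha/2}\le C_1(k+1)^4\,\Psi(A_k,v_k,\delta). \tag{4.6}$$

If $d_k>R\delta$, then (4.2) gives $\|b_k-A_kv_k\|\le\tau_{k-1}\delta$. So (3.2) holds with $\varepsilon=\tau_k\delta$ and

$$\gamma=1-\frac{\tau_{k-1}}{\tau_k}\ge\frac{\tau-1}{2\tau(k+1)^2}.$$

Proposition 3.4 and (P2) yield (4.6).

If $d_k\le R\delta$, then $s_k=0$ and $i_k=0$, and (4.2) gives $\|A_kv_k\|\le2R\delta$. Now (4.6) follows from (P5) and (P2).

Estimate (4.4) is a consequence of (4.6) and (P1). By (2.2) and (4.1), $A_k=\bar A_kQ$ with $\|I-Q\|\le M^2\eta_k$. Hence (P1) and lemma 3.5 give

$$\Psi(A_k,v_k,\delta)\le\|v_k-\bar s_k\|+2\Psi_k+2M^2\eta_k\|\bar s_k\|.$$

Inserting this into (4.6) and using the triangle inequality proves (4.5). □

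Any fixed number of steps can now be controlled, however far from a solution they take place.

**Lemma 4.2.** *Suppose that $\bar x_0,\dots,\bar x_m\in D$. For all sufficiently small $\delta$, the steps $s_0,\dots,s_m$ are defined, and*

$$\sum_{k=0}^m\big(\|s_k-\bar s_k\|+\delta\,i_k^{\alpha/2}\big)\le C(m)\sum_{k=0}^m\Psi_k. \tag{4.7}$$

**Proof.** Take $\Gamma=\{\bar x_0,\dots,\bar x_m\}$ and $\Delta_k:=\eta_k+\|z_{k-1}-z^\dagger\|$, so that $\Delta_0=0$. Suppose that $k\le m$ and $\Delta_k<\rho$. The identity

$$v_k-\bar s_k=P(x_k)\big(z_{k-1}-z^\dagger+\Phi(\bar x_k)-\Phi(x_k)\big)+\big(P(x_k)-P(\bar x_k)\big)\big(z^\dagger-\Phi(\bar x_k)\big)$$

shows that $\|v_k-\bar s_k\|\le C(m)\Delta_k$. So the left-hand side of (4.5) is at most $C(m)(\Psi_k+\Delta_k)$.

Since $\Pi_h$ is nonexpansive,

$$\eta_{k+1}\le\eta_k+\|s_k-\bar s_k\|. \tag{4.8}$$

Together with (4.3) this gives $\Delta_{k+1}\le C(m)(\Psi_k+\Delta_k)$. As $\Psi_0,\dots,\Psi_m$ tend to zero with $\delta$, induction shows that $\Delta_k<\rho$ for all $k\le m$ if $\delta$ is small. It also yields (4.7). □

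**Theorem 4.3.** *Assume (2.1) and (2.6), let the inner scheme be admissible, and let $x_0\in\mathcal B_h$. There are $\delta_0>0$ and $C$ such that, for $0<\delta\le\delta_0$ and all data satisfying (1.2), REGINN is well defined and*

$$N(\delta)\le\log_2\log(1/\delta)+C. \tag{4.9}$$

**Proof.** Take $\Gamma=\{\bar x_k:k\ge0\}\cup\{x^*\}$ in (4.1), and put

$$J(x,s):=\Phi(x+s)-\Phi(x)-\Phi'(x)s.$$

If $x$ and $x+s$ lie in $B_\rho(x^*)$, then $\|J(x,s)\|\le M\|s\|^2/2$. After full steps we have

$$v_{k+1}=-P(x_{k+1})J(x_k,s_k),\qquad \bar s_{k+1}=-P(\bar x_{k+1})J(\bar x_k,\bar s_k). \tag{4.10}$$

Put $L_k:=16M^2C_1(k+2)^4$. Since $\bar s_k\to0$, the exact steps are eventually full steps, and then $\|\bar s_{k+1}\|\le M^2\|\bar s_k\|^2/2$. Thus $L_k\|\bar s_k\|\to0$. Fix $m$, independently of $\delta$, such that

$$L_m\|\bar s_m\|\le\tfrac14,\qquad \|\bar x_m-x^*\|\le\tfrac\rho8,\qquad L_m^{-1}\le\min\{h,\tfrac\rho8\}.$$

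By lemma 4.2 and (4.8) there is $\delta_0>0$ such that $L_m\|s_m\|\le1/2$ and $\eta_m\le\rho/8$ for $\delta\le\delta_0$. We claim that, for all $k\ge m$,

$$x_k,\bar x_k\in B_{\rho/2}(x^*),\qquad \max\{\|s_k\|,\|\bar s_k\|\}\le a_k:=2^{-2^{k-m}}/L_k. \tag{4.11}$$

This holds for $k=m$. Suppose that it holds up to $k$. Since $\sum_{j\ge m}a_j\le1/L_m$, all steps from $m$ to $k$ are full steps, and $x_{k+1}$ and $\bar x_{k+1}$ are within $3\rho/8$ of $x^*$. So lemma 4.1 applies at the index $k+1$. From (4.4), (4.10) and $L_{k+1}\le16L_k$ we obtain

$$L_{k+1}\|s_{k+1}\|\le L_{k+1}\,M^2C_1(k+2)^4\,\|s_k\|^2\le\big(L_k\|s_k\|\big)^2.$$

The same inequality holds for the exact steps. This proves (4.11).

Finally, $b_{k+1}=b_k-A_ks_k-KJ(x_k,s_k)$ for $k\ge m$. For $m\le k<N$ it follows that

$$d_{k+1}\le\tau\delta+\|K\|M\,2^{-2^{k-m+1}}.$$

The right-hand side is at most $R\delta$ once $k\ge\log_2\log(1/\delta)+C$. □

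## 5. Regularization property and convergence rates

For $x_0\in\mathcal B_h$ define

$$\mathcal E(\delta):=\sum_{k=0}^\infty(k+1)^4\,\Psi(\bar A_k,\bar s_k,\delta). \tag{5.1}$$

This quantity involves only the linear problems met by the exact Newton iteration.

**Theorem 5.1.** *Assume (2.1) and (2.6), let the inner scheme be admissible, and let $x_0\in\mathcal B_h$ with Newton limit $x^*$. Then $\mathcal E(\delta)\to0$ as $\delta\to0$. For $0<\delta\le\delta_0$ and all data satisfying (1.2),*

$$\|x_{N(\delta)}-x^*\|\le\sum_{k=0}^\infty\|s_k-\bar s_k\|\le C\,\mathcal E(\delta) \tag{5.2}$$

*and*

$$\sum_{k=0}^{N(\delta)-1}i_k\le C\,\big(\mathcal E(\delta)/\delta\big)^{2/\alpha}. \tag{5.3}$$

*In particular, $x_{N(\delta)}\to x^*$ as $\delta\to0$, uniformly with respect to the noise.*

**Proof.** Let $m$ and $a_k$ be as in the previous proof. By (P1) and (4.11),

$$(k+1)^4\Psi_k\le(k+2)^4a_k\le2^{-2^{k-m}},\qquad k\ge m. \tag{5.4}$$

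Dominated convergence gives $\mathcal E(\delta)\to0$.

For $k\ge m$ put $H_k:=\eta_m+\sum_{j=m}^k\|s_j-\bar s_j\|$. By (4.8), $H_k$ bounds each of $\eta_k$, $\eta_{k+1}$ and $\|s_k-\bar s_k\|$. Omitting the index $k$, we have

$$\begin{aligned}J(x,s)-J(\bar x,\bar s)={}&\int_0^1\big(\Phi'(x+ts)-\Phi'(x)\big)(s-\bar s)\,\mathrm dt\\&+\int_0^1\big(\Phi'(x+ts)-\Phi'(\bar x+t\bar s)-\Phi'(x)+\Phi'(\bar x)\big)\bar s\,\mathrm dt.\end{aligned}$$

By (4.1) and (4.11), the norm of this difference is at most $3Ma_kH_k$. Now (4.10) and the Lipschitz continuity of $P$ give

$$\|v_{k+1}-\bar s_{k+1}\|+\eta_{k+1}\|\bar s_{k+1}\|\le Ca_kH_k.$$

Inserting this into (4.5) yields

$$H_{k+1}-H_k+\delta\,i_{k+1}^{\alpha/2}\le C(k+2)^4\Psi_{k+1}+C(k+2)^4a_kH_k. \tag{5.5}$$

By (5.4), $\sum_{k\ge m}(k+2)^4a_k\le1$. By lemma 4.2, $H_m\le C\mathcal E(\delta)$. The discrete Gronwall inequality therefore gives $\sup_kH_k\le C\mathcal E(\delta)$. Summing (5.5) and adding (4.7), we find

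$$\sum_{k=0}^\infty\big(\|s_k-\bar s_k\|+\delta\,i_k^{\alpha/2}\big)\le C\mathcal E(\delta).$$

Since $\eta_k\to\|x_N-x^*\|$ as $k\to\infty$, (5.2) follows from (4.8). Since $\alpha\le2$, we have $\sum i_k\le(\sum i_k^{\alpha/2})^{2/\alpha}$, which gives (5.3). □

Even if (1.1) has many solutions, the limit depends neither on the noise nor on the inner scheme.

**Corollary 5.2.** *In the setting of theorem 5.1, suppose that $\bar s_k=(\bar A_k^*\bar A_k)^\kappa w_k$ for all $k$, where $0<2\kappa\le\beta$ and $\|w_k\|\le C\Lambda^k$. If $\Lambda<1$, then*

$$\|x_{N(\delta)}-x^*\|=\mathcal O\big(\delta^{2\kappa/(2\kappa+1)}\big),\qquad \sum_{k<N(\delta)}i_k=\mathcal O\big(\delta^{-2/(\alpha(2\kappa+1))}\big).$$

*If $\Lambda\ge1$, both bounds hold up to a power of $\log(1/\delta)$.*

**Proof.** For $\Lambda<1$ apply (P4) to every term of (5.1). For $\Lambda\ge1$ apply it to the terms with $k\le\log_2\log(1/\delta)+C$. By (5.4), the remaining terms add up to $\mathcal O(\delta)$. □

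The assumption $x_0\in\mathcal B_h$ is also necessary, in the following sense.

**Theorem 5.3.** *Assume (2.1) and (2.6), and let the inner scheme be admissible. For $x_0\in D$ the following are equivalent.*

1. *$x_0\in\mathcal B_h$.*
2. *For some sequence $\delta_n\to0$ and corresponding data, REGINN terminates, its iterates remain in a fixed subset of $D$ that is closed in $X$, and $\sum_k\|s_k\|$ is bounded uniformly in $n$.*

**Proof.** If 1 holds, then (5.2) and (4.8) show that $\sum\|s_k\|\le\sum\|\bar s_k\|+C\mathcal E(\delta)$ and that $\sup_k\eta_k\to0$. This gives 2.

Assume 2, and suppose that $\bar x_0,\dots,\bar x_m\in D$. By lemma 4.2, $s_k\to\bar s_k$ for $k\le m$ as $n\to\infty$. Hence $\bar x_{m+1}$ lies in the closed set as well. By induction the whole exact orbit lies in that set. Fatou's lemma gives $\sum\|\bar s_k\|<\infty$, so the orbit converges in $D$. □

**Remark 5.4.** Some range condition is indispensable for the tolerances (2.5). Drop (2.1), and suppose that $y-F(x_0)\notin\mathsf R(F'(x_0))$. Then $s_0$ cannot exist and stay bounded along any sequence $\delta\to0$, because a weak cluster point would solve $F'(x_0)s=y-F(x_0)$.

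## 6. Choosing the step bound

Theorem 5.1 turns every convergence theorem for the iteration (2.3) into a regularization theorem. That iteration involves only the well-posed equation $\Phi(x)=z^\dagger$. Here is one consequence, based on the classical idea of following the Newton path, cf [4, 17].

**Corollary 6.1.** *Assume (2.1) with $\Phi$ injective and $\Phi(D)$ convex. For all $x_0,x^\dagger\in D$ there is $h_0>0$ such that $x_0\in\mathcal B_h$ and $x^*=x^\dagger$ for $0<h\le h_0$. Thus theorems 4.3 and 5.1 apply for these $h$.*

**Proof.** Since $\Phi'$ is onto, $\Phi$ is an open map, and $\Phi^{-1}$ is continuous. We may assume that $z^\dagger=0$. Let $S$ be the segment from $\Phi(x_0)$ to $0$, and take $\Gamma=\Phi^{-1}(S)$ in (4.1). There is $r>0$ such that every $z$ with $\operatorname{dist}(z,S)<r$ has a preimage at distance less than $\rho/2$ from $\Gamma$.

Write $\zeta_k:=\Phi(\bar x_k)$ and $\theta_k:=\min\{1,h/\|\bar s_k\|\}$. Choose $h$ such that

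$$h\le\rho/2,\qquad M^2h\le1,\qquad M^2h\|\zeta_0\|<r.$$

As long as $\operatorname{dist}(\zeta_k,S)<r$, we have $\|\bar s_k\|\le M\|\zeta_k\|$ and

$$\zeta_{k+1}=(1-\theta_k)\zeta_k+J_k,\qquad \|J_k\|\le\tfrac M2\theta_k^2\|\bar s_k\|^2\le\tfrac12M^2h\,\theta_k\|\zeta_k\|.$$

Hence $\|\zeta_{k+1}\|\le(1-\theta_k/2)\|\zeta_k\|$, and so $\sum_{j\le k}\theta_j\|\zeta_j\|\le2\|\zeta_0\|$. Since $(1-\theta_j)S\subset S$, it follows that

$$\operatorname{dist}(\zeta_{k+1},S)\le\sum_{j\le k}\|J_j\|\le M^2h\|\zeta_0\|<r.$$

So the estimates hold for all $k$. As $\|\bar s_k\|\le M\|\zeta_0\|$, the $\theta_k$ are bounded away from zero. Therefore $\zeta_k\to0$ and $\bar x_k\to x^\dagger$. □

By the Hadamard–Lévy theorem, the hypothesis holds if $D=X$ and the operators $\Phi'(x)$ have uniformly bounded inverses.

## 7. Two model problems

### 7.1. An elliptic problem

The model problem of [20, section 7] is to recover $c$ from $F(c):=u_c$, where

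$$-\Delta u_c+c\,u_c=f\ \text{ in }\Omega,\qquad u_c=g\ \text{ on }\partial\Omega, \tag{7.1}$$

and $X=Y=L^2(\Omega)$. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain that is convex or smooth. We assume that $0\le f\in L^2$, and that $g$ is a strictly positive trace of an $H^2$ function.

Let $D$ be the set of all $c\in L^2$ for which (7.1) has a solution $u_c\in H^2$ with $\min_{\overline\Omega}u_c>0$. By the strong maximum principle, $D$ contains every bounded $c\ge0$. We use repeatedly that $H^{2j}(\Omega)$, $j\ge1$, is an algebra which contains the reciprocals of its strictly positive elements.

For $c\in D$, the operator $\mathcal L_c=-\Delta+c:H^2\cap H_0^1\to L^2$ is Fredholm of index zero. It is injective because

$$\langle\mathcal L_c(u_c\psi),u_c\psi\rangle=\int_\Omega u_c^2|\nabla\psi|^2+fu_c\psi^2,\qquad\psi\in H^2\cap H_0^1.$$

Hence $u_c$ is unique, $D$ is open, and $c\mapsto u_c\in H^2$ is smooth.

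Let $G:=\mathcal L_0^{-1}$, and let $u_\circ$ solve (7.1) for $c=0$. Then we have the well-known factorization (cf [12])

$$F(c)=u_\circ-G\Phi(c),\qquad\Phi(c):=c\,u_c.$$

The map $\Phi$ sends $D$ onto the open convex set $\{z\in L^2:\min(u_\circ-Gz)>0\}$ and has the smooth inverse $z\mapsto z/(u_\circ-Gz)$. So (2.1) and the hypothesis of corollary 6.1 hold.

**Theorem 7.1.** *Under the assumptions above, let $c_0,c^\dagger\in D$. Suppose that either*

- *$h=\infty$ and $0\le c_0\le c^\dagger\in L^\infty$, or*
- *$h$ is sufficiently small, depending on $c_0$ and $c^\dagger$.*

*Then the following hold for REGINN with an admissible inner scheme of order $\beta\ge1$ and for small $\delta$.*

*(a) The bound (4.9) holds, $c_{N(\delta)}\to c^\dagger$, and*

$$\|c_{N(\delta)}-c^\dagger\|_{L^2}\le C\inf_{w\in H^2\cap H_0^1}\Big\{\|c^\dagger-c_0-w\|_{L^2}+\sqrt{\delta\,\|w\|_{H^2}}\Big\}.$$

*(b) Let $\partial\Omega$, $f$, $g$ and $c_0$ be smooth, and let $c^\dagger-c_0\in H_0^{2n}(\Omega)$ for an integer $1\le n\le\beta$. Then*

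$$\|c_{N(\delta)}-c^\dagger\|_{L^2}=\mathcal O\big(\delta^{n/(n+1)}\big),\qquad\sum_{k<N(\delta)}i_k=\mathcal O\big(\delta^{-2/(\alpha(n+1))}\big).$$

**Proof.** Write $u^\dagger:=u_{c^\dagger}$, $u_k:=u_{\bar c_k}$ and $e_k:=c^\dagger-\bar c_k$. We have

$$F'(c)s=-\mathcal L_c^{-1}(s\,u_c),\qquad u^\dagger-u_c=-\mathcal L_c^{-1}\big((c^\dagger-c)u^\dagger\big).$$

So the exact Newton iteration reads

$$\bar s_k=e_k\,u^\dagger/u_k,\qquad e_{k+1}=e_k\,(1-\theta_k\,u^\dagger/u_k), \tag{7.2}$$

where $\theta_k=\min\{1,h/\|\bar s_k\|\}$.

In the first case $\theta_k=1$. If $0\le\bar c_k\le c^\dagger$, the maximum principle gives $0<u^\dagger\le u_k\le u_\circ$. Hence

$$0\le e_{k+1}\le\big(1-\min u^\dagger/\max u_\circ\big)\,e_k.$$

By induction, $c_0\in\mathcal B_\infty$ with limit $c^\dagger$. The second case is corollary 6.1. In both cases theorems 4.3 and 5.1 apply.

(a) By (7.2), $\bar s_k=m_ke_0$ with

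$$m_k:=\frac{u^\dagger}{u_k}\prod_{j<k}\Big(1-\theta_j\frac{u^\dagger}{u_j}\Big).$$

Since $u_j\to u^\dagger$ in $H^2$ and eventually $\theta_j=1$, the factors of the product tend to zero in $H^2$. Thus $\|m_k\|_{H^2}\le C2^{-k}$.

Every $v\in H^2\cap H_0^1$ can be written as

$$v=\bar A_k^*\big(-\mathcal L_{\bar c_k}(v/u_k)\big)=\bar A_k\big(-u_k^{-1}\mathcal L_{\bar c_k}v\big). \tag{7.3}$$

Both preimages have $L^2$ norm at most $C\|v\|_{H^2}$. By the polar decomposition, an element $\bar A_k^*p$ equals $|\bar A_k|p'$ with $\|p'\|\le\|p\|$. Applying this to $v=m_kw$, we obtain from (P1) and (P4)

$$\Psi_k\le C2^{-k/2}\big(\|e_0-w\|_{L^2}+\sqrt{\delta\|w\|_{H^2}}\big).$$

Now (5.2) gives the estimate.

(b) Elliptic regularity and (7.2) show inductively that $\bar c_k$ and $u_k$ belong to $H^{2n}$. Suppose that $u_k\to u^\dagger$ in $H^{2j}$ for some $1\le j\le n$; this is known for $j=1$. As in (a), we get $\|m_k\|_{H^{2j}}\le C2^{-k}$, and hence $\bar c_k\to c^\dagger$ in $H^{2j}$. Then $u_k=u_\circ-G(\bar c_ku_k)$ converges in $H^{2j+2}$.

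By induction on $j$, the functions $\bar c_k$ and $1/u_k$ are bounded in $H^{2n}$, and $\bar s_k=m_ke_0$ belongs to $H_0^{2n}$ with norm at most $C2^{-k}$.

For $v\in H_0^{2j}$, $1\le j\le n$, both preimages in (7.3) therefore lie in $H_0^{2j-2}$, with norms at most $C\|v\|_{H^{2j}}$. Use the two representations alternately, $n$ times in all, beginning with the first. If $n$ is odd, finish with the polar decomposition. This gives $\bar s_k=(\bar A_k^*\bar A_k)^{n/2}w_k$ with $\|w_k\|\le C2^{-k}$. Corollary 5.2 completes the proof. □

In particular, REGINN with full steps, started at $c_0=0$, recovers every bounded nonnegative coefficient.

No method improves the exponent in (b) uniformly on bounded sets of $H_0^{2n}$. Indeed, let $0\neq\chi\in C_c^\infty(\Omega)$. The perturbations $j^{-2n}\chi(\xi)\sin(j\xi_1)$ are bounded in $H_0^{2n}$ and have $L^2$ norm of order $j^{-2n}$. Two integrations by parts show that they change the data by only $\mathcal O(j^{-2n-2})$.

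### 7.2. Waveform inversion in one dimension

Consider

$$u_{tt}-u_{\xi\xi}+q(\xi)u=0\quad(\xi>0),\qquad u(0,t)=f(t),\qquad u=0\ \text{ for }t<0.$$

The wavelet $f\in C^\infty(\mathbb R)$ vanishes for $t\le0$, and $0\in\operatorname{supp}f$. We want to recover $q\in D=X=L^2(0,\ell)$ from the trace $F(q):=u_\xi(0,\cdot)\in Y=L^2(0,2\ell)$. No sign condition is imposed.

**Theorem 7.2.** *For all $q_0,q^\dagger\in L^2(0,\ell)$ there is $h_0>0$ with the following property. For $0<h\le h_0$, REGINN with any admissible inner scheme satisfies (4.9) for small $\delta$, and $q_{N(\delta)}\to q^\dagger$ in $L^2(0,\ell)$ as $\delta\to0$.*

**Proof.** Let $\Phi(q)$ be Simon's $A$-function of $q$ on $[0,\ell]$. We use the following published facts, valid for real $q\in L^1(0,\ell)$.

1. The trace is $F(q)(t)=-f'(t)-\frac12\int_0^t\Phi(q)(s/2)\,f(t-s)\,\mathrm ds$, see [1].
2. The map $\Phi$ is injective, and $\Phi(q)=q+\sum_{n\ge2}\Phi_n(q)$. Here $\Phi_n$ is a homogeneous polynomial of degree $n$ with $|\Phi_n(q)(\xi)|\le\xi^{n-2}\|q\|_{L^1(0,\xi)}^n/(n-2)!$, see [23].
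3. The set $\Phi(L^1)$ consists of the real $z\in L^1(0,\ell)$ for which $I+\mathcal K_z$ is positive definite, where $\mathcal K_z$ is a self-adjoint integral operator depending linearly on $z$, see [19].

By fact 1, $F$ has the form (2.1) with $Z=L^2(0,\ell)$. The operator $K$ is injective by Titchmarsh's convolution theorem.

By fact 2 and polarization, $\Phi:L^2\to L^2$ is analytic, and

$$|(\Phi'(q)p-p)(\xi)|\le C(q)\int_0^\xi|p|.$$

This Volterra estimate makes the Neumann series converge, so $\Phi'(q)$ is bijective.

Since $\Phi(q)-q$ is a bounded function, $\Phi(L^2)=\Phi(L^1)\cap L^2$. This set is convex by fact 3. Hence corollary 6.1 applies. □

Here $K$ is smoothing of infinite order. The algorithm needs only solutions of the wave equation, of its linearization and of the adjoint problem.

## 8. Discussion and conclusion

The regularization property of inexact Newton methods was established under cone conditions by Hanke [7, 8] and by Lechleiter and Rieder [14]. Rieder [20–22] proved rates with a loss in the exponent. Hanke [9] and Jin [10] removed this loss for several linear inner schemes. In the norm of $X$, and without preconditioning in a Hilbert scale, these results give rates up to $\sqrt\delta$, with $\mathcal O(\log(1/\delta))$ outer steps, for initial guesses close to a solution. The elliptic problem of section 7.1 is a standard example for that theory. For positive states, theorem 7.1 improves on it in the admissible initial guesses, the number of outer steps and the attainable rates.

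Range invariance is an established alternative to the cone condition, see Kaltenbacher [11–13], Deuflhard, Engl and Scherzer [5], and Burger and Kaltenbacher [2]. The Newton-type results in these papers are local. They concern iterations with an additional term that pulls the iterate back towards the initial guess, as in [20, equation (8.1)]. Theorem 5.1 shows that, under (2.1) and with the tolerances (2.5), this term is not needed.

If $K$ and $\Phi$ are both available, one can also regularize $Kz=y^\delta-y_\circ$ first and invert $\Phi$ afterwards [5, 12]. REGINN does not require this knowledge.

Aiming at the final misfit in every Newton step is familiar from Occam's inversion [3], which regularizes the model rather than the step. Potthast [18] compared regularized and exact Newton iterates in inverse scattering, and lemma 4.2 is in that spirit. A comparison over a fixed number of steps does not control a stopping index that grows as $\delta\to0$. The uniform estimate (5.2) comes from identity (4.2), the slowly rising levels $\tau_k\delta$ and lemma 3.5.

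The results have the following limitations.

- They say nothing about operators that satisfy (1.3) or (1.4) but not (2.1). Remark 5.4 shows why.
- The threshold $\delta_0$ and the constants depend on the exact Newton orbit. The step bound in corollary 6.1 depends on $x_0$ and $x^\dagger$, and we give no a posteriori rule for it.
- In the abstract setting, rates require smoothness of all exact Newton steps. We reduced this to a condition on $x^\dagger-x_0$ only for the elliptic problem.

Within these limits, small initial tolerances are justified. Under range invariance the linearization error lies in the range of the derivative, so it need not be treated as noise. The inner loop handles the ill-posedness, and convergence of the outer iteration is decided by Newton's method for a well-posed equation.
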